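# The price of current status censoring for conditional distribution functions over general regression classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime $Y$ with covariate $X$ is seen only through its status at an inspection time $T$, independent of $Y$ given $X$. We estimate $F(x,t)=P[Y\le t\mid X=x]$ when every section $F(\cdot,t)$ lies in a class $\mathcal H$ with $L^2$-entropy $O(\varepsilon^{-p})$. No regularity in $t$ is assumed. Without censoring, the squared risk is $O(n^{-2/(2+p)})$. We determine the exponent $q$ which replaces $p$ under current status censoring, in the worst case over $\mathcal H$.

If the design has a bounded density with respect to a known product measure, then $q=p+2$ for general classes. For convex classes, $q$ equals $p+1$, $2p$ or $p+2$ according as $p\le1$, $1\le p\le2$ or $p\ge2$, up to logarithmic factors when $1\le p<2$. If the design is arbitrary and the class is convex, with an entropy bound uniform in the law of $X$, then $q=1/(1-p)$ for $p<1$, up to a logarithmic factor, and uniform consistency can fail for $p\ge1$. In $D$-dimensional linear models, including Aalen's model with bounded cumulative hazard, least squares has empirical risk $O((D/n)^{2/3})$ for every design.

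## 1. Introduction

In the current status model with covariates, one observes an i.i.d. sample
$$(X_i,T_i,\delta_i)_{i=1,\dots,n},\qquad \delta_i=\mathbf 1_{\{Y_i\le T_i\}},$$
where $Y_i$ and $T_i$ are independent given $X_i$. The conditional cumulative distribution function (c.d.f.) $F$ is then the regression function of $\delta$ on $(X,T)$.

Without covariates, the cost of this censoring is well understood. Monotonicity alone yields the squared rate $n^{-2/3}$, instead of $n^{-1}$ for uncensored data (Groeneboom and Wellner, 1992; van de Geer, 1993). Smooth distribution functions are treated by Brunel and Comte (2009) and Efromovich (2021).

With covariates, the results known to us concern particular models. Van der Vaart and van der Laan (2006) estimate the marginal law of $Y$. Boruvka and Cook (2015) study a Cox–Aalen model of fixed dimension. Wu and Zhou (2026) obtain Hölder-type rates for neural network sieves. Our starting point is Plancade (2013), who selects among tensor-product models and obtains the minimax rate $n^{-2/(2+1/\beta_1+1/\beta_2)}$ for a real covariate, when $F$ has Besov regularities $\beta_1>1$ in $x$ and $\beta_2>1$ in $t$. She contrasts it with the rate under right censoring, which involves $\beta_1$ only, and observes that her conditions become stronger as covariates are added.

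That comparison raises a general question. Suppose that a regression class $\mathcal H$ describes the effect of the covariates: $F(\cdot,t)\in\mathcal H$ for every $t$, and nothing more is assumed. With uncensored data, one regresses $\mathbf 1_{\{Y\le t\}}$ on $X$ for each $t$. If $\mathcal H$ has entropy $O(\varepsilon^{-p})$, the resulting rate is $n^{-2/(2+p)}$. What remains of this rate under current status censoring?

One may guess that a monotone time variable adds one to $p$. This does not follow from the theory of functions of bounded variation. The increasing path $t\mapsto F(\cdot,t)$ has finite length in $L^1$, but it can have infinite length in $L^2$, as $\mathbf 1_{\{x\le t\}}$ shows. The guess is in fact false in general. Writing the rate as $n^{-2/(2+q)}$, we prove that the worst-case exponents are as follows.

| Design | Class $\mathcal H$ | Exponent $q$ |
|---|---|---|
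| bounded density | arbitrary | $p+2$ |
| bounded density | convex, $p<1$ | $p+1$ |
| bounded density | convex, $1\le p<2$ | $2p$, up to logarithms |
| bounded density | convex, $p\ge2$ | $p+2$ |
| arbitrary | convex, uniform entropy, $p<1$ | $1/(1-p)$, up to a logarithm |
| arbitrary | convex, uniform entropy, $p\ge1$ | no uniform consistency |

Densities are taken with respect to a known product measure. Each exponent is an upper bound for all classes of the given type, and is attained by one of them.

Two further results complete the picture. First, for bounded design densities, the upper bound $p+1$ extends to $p>1$ when the entropy condition holds in a sufficiently strong $L^r$-norm. It also holds for all $p$ when $D$-dimensional spaces approximate $\mathcal H$ at the rate $D^{-1/p}$. This gives exact minimax rates for additive, Besov and convexity-constrained models. Second, a $D$-dimensional linear model has risk $O((D/n)^{2/3})$ under every design, with a numerical constant.

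Notations and assumptions are collected in Section 2, and the estimator is defined in Section 3. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 is a discussion. All proofs are in Section 7.

## 2. Notations

The covariate takes its values in a measurable space $\mathcal X$. After an increasing change of time, $T\in[0,1)$. Write $Z_i=(X_i,T_i)$, and let $Q$ be the law of $Z_i$. The norms $\|\cdot\|_Q$ and $\|\cdot\|_n$ are the $L^2$-norms of $Q$ and of the empirical measure of $Z_1,\dots,Z_n$. We assume $n\ge2$.

Let $\mathcal C$ be the set of measurable functions $F:\mathcal X\times[0,1)\to[0,1]$ which are nondecreasing and right-continuous in $t$. These are the restrictions of conditional c.d.f.'s to the observation window. For a class $\mathcal H$ of measurable functions from $\mathcal X$ to $[0,1]$, put
$$\mathcal F(\mathcal H)=\{F\in\mathcal C:\ F(\cdot,t)\in\mathcal H\text{ for every }t\in[0,1)\}.$$

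The entropy $H(\varepsilon,\mathcal G,\|\cdot\|)$ is the logarithm of the smallest number of closed balls of radius $\varepsilon$, centred in $\mathcal G$, which cover $\mathcal G$. Allowing arbitrary centres changes the radius by a factor of at most two, and we use this fact freely.

Let $\mu$ be a known probability measure on $\mathcal X$, and let $p>0$, $L\ge1$ and $r\in[2,\infty]$. We consider the following assumptions.

**(A)** $Q$ has a density bounded by $h_1$ with respect to $\mu\otimes dt$.

**(E$_r$)** $H(\varepsilon,\mathcal H,L^r(\mu))\le L\varepsilon^{-p}$ for every $\varepsilon>0$.

**(U)** Condition (E$_2$) holds, with the same $L$ and $p$, for every finitely supported probability measure in place of $\mu$.

The density in (A) is unknown and need not be smooth or bounded below. For reasons of measurability, (U) also includes the requirement that $\mathcal H$ has a countable subset which is dense for the topology of pointwise convergence.

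The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3. Model selection estimator

Plancade (2013) mentions selection among finite nets as an alternative to linear models, and we take this route. Let $(\mathcal N_\lambda)$ be a countable family of finite sets of functions from $\mathcal X\times[0,1)$ to $[0,1]$. Let $(w_\lambda)$ be weights such that $\sum_\lambda e^{-w_\lambda}\le1$. Define
$$\gamma_n(f)=\frac1n\sum_{i=1}^n(\delta_i-f(Z_i))^2,\qquad \operatorname{pen}(\lambda)=\frac{8(\log|\mathcal N_\lambda|+w_\lambda)}{n}.$$
The estimator $\widehat F$ minimizes $\gamma_n(f)+\operatorname{pen}(\lambda)$ over $\lambda$ and $f\in\mathcal N_\lambda$. The following inequality is standard (Barron, 1991).

**Proposition 3.1.** *For every $F\in\mathcal C$,*
$$\mathbb E\|\widehat F-F\|_Q^2\le2\inf_\lambda\Big\{\min_{f\in\mathcal N_\lambda}\|f-F\|_Q^2+\operatorname{pen}(\lambda)\Big\}.$$
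*The same holds if the $Z_i$ are independent but not identically distributed, with $Q$ the average of their laws.*

The problem is therefore to find the entropy of $\mathcal F(\mathcal H)$, the set of increasing paths in $\mathcal H$.

## 4. Non-asymptotic upper bounds

### 4.1. General classes under a bounded design density

**Theorem 4.1.** *Consider one of the following situations.*

*(i) $\mathcal H$ is convex and satisfies (E$_2$) with $p<2$. Put*
$$(q,\kappa)=\begin{cases}(p+1,\,0)&\text{if }p<1,\\ (2,\,3)&\text{if }p=1,\\ (2p,\,1)&\text{if }1<p<2.\end{cases}$$

*(ii) $\mathcal H$ satisfies (E$_r$) and $p(1-2/r)\ne1$. Put $q=\max(p+1,\ 2+2p/r)$ and $\kappa=0$.*

*Then, for $0<\varepsilon\le1$ and a constant $C$ depending only on $p$ and $r$,*
$$H\big(\varepsilon,\mathcal F(\mathcal H),L^2(\mu\otimes dt)\big)\le CL\,\varepsilon^{-q}\log^\kappa(e/\varepsilon).\tag{1}$$
*Let $\widehat F$ be built on minimal $2^{-j}$-nets of $\mathcal F(\mathcal H)$ for this norm, with weights $j+1$, $j\ge0$. Under (A),*
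$$\sup_{F\in\mathcal F(\mathcal H)}\mathbb E\|\widehat F-F\|_Q^2\le C'\Big(\frac{L\log^\kappa(en)}{n}\Big)^{2/(2+q)},\tag{2}$$
*where $C'$ depends only on $p$, $r$ and $h_1$.*

**Comments on Theorem 4.1.**

1. With $r=2$, part (ii) gives $q=p+2$ for every class. It gives $q=p+1$ as soon as $p>1$ and $r>2p/(p-1)$.
2. Part (i) requires no linear approximation of $\mathcal H$, and no entropy bound in a norm stronger than that of $L^2(\mu)$.
3. The estimator belongs to $\mathcal C$, so it needs no increasing rearrangement.
4. Given countably many classes with weights $w$, one may pool their nets. The resulting estimator satisfies (2) for all the classes simultaneously, with an additional term $16w/n$.

### 4.2. Oracle inequality for linear models

For a finite-dimensional space $V\subset L^2(\mu)$, define
$$b^2(F,V)=\int_0^1\inf_{v\in V}\|F(\cdot,t)-v\|_{L^2(\mu)}^2\,dt.$$

**Theorem 4.2.** *Let $(V_\lambda)$ be a countable family of subspaces of $L^2(\mu)$, of finite dimensions $D_\lambda\ge1$, and let $\sum_\lambda e^{-w_\lambda}\le1$. There is a model selection estimator $\widehat F\in\mathcal C$ such that, under (A) and for every $F\in\mathcal C$,*
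$$\mathbb E\|\widehat F-F\|_Q^2\le C\inf_\lambda\Big\{b^2(F,V_\lambda)+\Big(\frac{D_\lambda}{n}\Big)^{2/3}+\frac{w_\lambda}{n}\Big\},$$
*where $C$ depends only on $h_1$.*

**Comment.** There is no approximation term in the time direction. The bias is that of unconstrained linear approximation, although the projection of $F$ on $V_\lambda$ is in general neither monotone nor $[0,1]$-valued. No condition is imposed on the bases or on the largest dimension.

### 4.3. Arbitrary designs

We now drop (A). The inspection time may, for instance, be a function of the covariates.

Let $V$ be a space of measurable functions on $\mathcal X$, of dimension $D\ge1$. Let $\ell$ be a strictly increasing $1$-Lipschitz map from a compact interval $J$ of length $B>0$ into $[0,1]$. Put
$$\mathcal H_{V,\ell}=\{\ell\circ v:\ v\in V,\ v(\mathcal X)\subset J\}.$$
The choice $\ell(u)=1-e^{-u}$ and $J=[0,B]$ gives the additive hazards model of Aalen (1980), with time-varying coefficients and cumulative hazard at most $B$ on the window. The logistic and probit links give distribution regression models.

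**Theorem 4.3.** *There is a numerical constant $C$ such that, for every probability measure $Q$ and every $\varepsilon>0$,*
$$H\big(\varepsilon,\mathcal F(\mathcal H_{V,\ell}),L^2(Q)\big)\le CBD/\varepsilon.\tag{3}$$
*Let $F\in\mathcal F(\mathcal H_{V,\ell})$. For every fixed design, a minimizer $\widehat F^{\rm LS}$ of $\gamma_n$ over $\mathcal F(\mathcal H_{V,\ell})$ satisfies*
$$\mathbb E\|\widehat F^{\rm LS}-F\|_n^2\le C(BD/n)^{2/3}.$$
*For i.i.d. designs, an estimator which does not depend on $Q$ satisfies the same bound in $\|\cdot\|_Q$, for every $Q$.*

Covering $D$ monotone coordinates separately, each with precision $\varepsilon/D$, would give $D^2$ in place of $D$.

**Theorem 4.4.** *Let $\mathcal H$ be convex and satisfy (U) with $p<1$. For every fixed design and $0<\varepsilon\le1$,*
$$H\big(\varepsilon,\mathcal F(\mathcal H),\|\cdot\|_n\big)\le C\varepsilon^{-1/(1-p)}\log(en/\varepsilon),\tag{4}$$
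*and there is an estimator such that*
$$\sup_{F\in\mathcal F(\mathcal H)}\mathbb E\|\widehat F-F\|_n^2\le C\Big(\frac{\log n}{n}\Big)^{\frac{2(1-p)}{3-2p}}.$$
*For i.i.d. designs, an estimator which does not depend on $Q$ satisfies the same bound in $\|\cdot\|_Q$, for every $Q$. The constant $C$ depends only on $p$ and $L$.*

## 5. Minimax study

Define
$$\mathcal R_n(\mathcal H,Q)=\inf_{\widetilde F}\sup_{F\in\mathcal F(\mathcal H)}\mathbb E\|\widetilde F-F\|_Q^2,$$
where the estimators $\widetilde F$ may depend on $Q$.

### 5.1. Optimality of the exponents

Put $q^*(p)=\max\{p+1,\ \min(2p,\,p+2)\}$.

**Theorem 5.1.** *Let $\mu$ be the Lebesgue measure on $[0,1)^2$, let $Q=\mu\otimes dt$, and let $p>0$. For some constants $L$ and $c$ depending only on $p$:*

*(i) there is a class satisfying (E$_2$) such that $\mathcal R_n(\mathcal H,Q)\ge c\,n^{-2/(4+p)}$ for all $n$;*

*(ii) there is a convex class satisfying (E$_2$) such that $\mathcal R_n(\mathcal H,Q)\ge c\,n^{-2/(2+q^*(p))}$ for all $n$.*

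**Theorem 5.2.**

*(i) For every $p<1$, there is a convex class satisfying (U) such that $\sup_Q\mathcal R_n(\mathcal H,Q)\ge c\,n^{-2(1-p)/(3-2p)}$ for all $n$.*

*(ii) The convex class of nonincreasing functions from $[0,1)$ to $[0,1]$ satisfies (U) for every $p\ge1$, and $\inf_n\sup_Q\mathcal R_n(\mathcal H,Q)>0$.*

*(iii) Let $\mathcal X=\{1,\dots,D\}$ with $D\le n$, let $\mathcal H=[0,1]^D$, and let $Q$ be uniform. Then $\mathcal R_n(\mathcal H,Q)\ge c\,(D/n)^{2/3}$ for a numerical constant $c$.*

### 5.2. Exact rates for a given class

The following condition is what the usual constructions with disjoint bumps provide.

**(P)** There is $c_0>0$ such that, for every small $\varepsilon$, the class $\mathcal H$ has a subset $\mathcal P_\varepsilon$ with $\log|\mathcal P_\varepsilon|\ge c_0\varepsilon^{-p}$ and
$$c_0\varepsilon\le\|h-h'\|_{L^2(\mu)}\le\sup_x|h(x)-h'(x)|\le\varepsilon\qquad\text{for }h\ne h'\text{ in }\mathcal P_\varepsilon.$$

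By the pigeonhole principle, (P) holds whenever the entropies of $\mathcal H$ in $L^2(\mu)$ and in the supremum norm are both of exact order $\varepsilon^{-p}$.

**Theorem 5.3.** *Let $\mathcal H$ be convex, contain the constants $0$ and $1$, and satisfy (P). Assume (A), with a density which is also bounded below by $h_0>0$. Then*
$$\mathcal R_n(\mathcal H,Q)\ge c\,n^{-2/(3+p)}.$$
*In particular, if (E$_2$) also holds and $p<1$, the minimax rate is exactly $n^{-2/(3+p)}$.*

**Corollary 5.4.** *Let $\mathcal X=[0,1]^d$, and let $Q$ have a Lebesgue density bounded away from zero and infinity. Let $\mathcal H$ consist of the $[0,1]$-valued members of one of the classes below, the balls being large enough to contain the constant $1$. Then $\mathcal R_n(\mathcal H,Q)\asymp n^{-2/(3+p)}$, with constants depending on the class and on the density bounds.*

*(a) An anisotropic Hölder ball of regularities $\beta_1,\dots,\beta_d>0$, with $p=\sum_j1/\beta_j$.*

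*(b) The additive functions $\sum_jh_j(x_j)$ with components in a Hölder ball of regularity $\beta>0$, with $p=1/\beta$.*

*(c) A ball of the Besov space $B^\beta_{\pi,\infty}$, with $p=d/\beta$. Here either $\pi\ge2$ and $\beta>0$, or $1\le\pi<2$, $\beta>d/\pi$ and $\beta\ne d$.*

*(d) The convex functions, with $p=d/2$ and $d\ne2$.*

## 6. Discussion

### 6.1. Summary of the results

For convex classes, the critical exponent is $p=1$, whereas the familiar threshold of empirical process theory is $p=2$. Below it, censoring adds at most one to the entropy exponent if the design density is bounded. Under (U), a polynomial rate then survives for every design. Above it, both statements fail.

Since $1/(1-p)>p+1$, dependence between $T$ and $X$ can slow the rate even for very small classes, and even though the loss is measured under the design itself. It cannot make the rate worse than $(D/n)^{2/3}$ in the linear models of Theorem 4.3.

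### 6.2. Relation to earlier work

Passing from entropy to minimax rates is classical; see Yang and Barron (1999). The contribution here consists of the entropy bounds and the matching examples.

The scalar case of (3) is the entropy bound for monotone functions, which goes back to Birman and Solomjak (1967). Capuani, Dutta and Nguyen (2021) treat paths in a metric space under a bound on their generalized variation for that metric. In our problem, only an order constraint is given. Gao and Wellner (2007) find the $L^2$-entropy exponent $2(d-1)$ for coordinatewise monotone functions of $d\ge3$ variables. Adding one variable to their class is an instance of $q=p+2$.

Several devices in the proofs are borrowed.

- The use of hypercontractivity to exploit a gap between $L^1$ and $L^2$ norms is as in Talagrand (1994). Resampling a Gaussian field to produce many near-maximizers is an idea developed by Chatterjee (2014). Lemma 7.3 combines them with convexity.
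- Changes of density in entropy estimates for subspaces appear in Bourgain, Lindenstrauss and Milman (1989). The series which defines $R$ in Section 7.6 is the iteration of Rubio de Francia (1984).
- The random partition in Lemma 7.5 is in the spirit of the disjointification lemma of Rosenthal (1970).

### 6.3. Perspectives

We do not know the correct logarithmic factors in Theorem 4.1(i) for $1\le p<2$, nor in Theorem 4.4. Apart from $\widehat F^{\rm LS}$, our estimators search over nets and are not intended for computation. It remains open whether least squares over $\mathcal F(\mathcal H)$ attains $n^{-2/(3+p)}$, under (A) and (U), for all convex classes with $p<1$.

## 7. Proofs

### 7.1. Tools

We use the following known results.

**(T1)** The monotone functions from $\mathbb R$ to $[0,1]$ have entropy at most $C/\varepsilon$ in $L^2(\nu)$, for every probability measure $\nu$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

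**(T2)** Let $\mathcal K\ni0$ be a finite subset of a Hilbert space. Let $W$ be a process on $\mathcal K$ with $W(0)=0$ which is sub-Gaussian, in the sense that $\mathbb Ee^{s(W(f)-W(g))}\le e^{s^2\|f-g\|^2/2}$ for all real $s$. Dudley's inequality states that
$$\Big(\mathbb E\max_{\mathcal K}W^2\Big)^{1/2}\le C\int_0^\infty H(\varepsilon,\mathcal K)^{1/2}\,d\varepsilon.$$
If $W$ is the isonormal Gaussian process, Sudakov's inequality states that $a\sqrt{\log M}\le C\,\mathbb E\max_iW(f_i)$ whenever $f_1,\dots,f_M$ have mutual distances at least $a$. See Ledoux and Talagrand (1991).

**(T3)** Let $\zeta$ and $\zeta'$ be independent standard Gaussian vectors. For $0<\rho\le1$, put $T_\rho u(z)=\mathbb Eu(\rho z+\sqrt{1-\rho^2}\,\zeta')$. Then $\|T_\rho u(\zeta)\|_{L^2}\le\|u(\zeta)\|_{L^{1+\rho^2}}$ (Nelson, 1973).

**(T4)** Let $V$ be a $D$-dimensional space of bounded functions. There is a finitely supported probability measure $\xi$ such that $L^2(\xi)$ induces a norm on $V$ whose reproducing kernel satisfies $K(x,x)\le2D$ for all $x$. Kiefer and Wolfowitz (1960) obtain the bound $D$ when the evaluation functionals form a compact set. The stated form follows by taking the closure of this set and perturbing the support points.

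**(T5)** Points $z_1,\dots,z_N$ are *$\varepsilon$-shattered* by $\mathcal G$ if there are levels $s_i$ such that, for each $\sigma\in\{-1,1\}^N$, some $g\in\mathcal G$ satisfies $\sigma_i(g(z_i)-s_i)\ge\varepsilon$ for all $i$. Let $\operatorname{fat}(\varepsilon,\mathcal G)$ be the largest such $N$. If $\mathcal G$ is bounded by one, then for every probability measure $\nu$ and $0<\varepsilon<1$,
$$H(\varepsilon,\mathcal G,L^2(\nu))\le C\operatorname{fat}(c\varepsilon,\mathcal G)\log(2/\varepsilon)$$
(Mendelson and Vershynin, 2003, Theorem 1).

For a subset $\mathcal G$ of a Hilbert space, consider the sets which lie in a ball of radius $\eta$ centred in $\mathcal G$, and consist of points of $\mathcal G$ at mutual distances larger than $\eta/2$. Let $H_{\rm loc}(\eta,\mathcal G)$ be the supremum of the logarithms of their cardinalities.

**Lemma 7.1.**

*(a) If $\mathcal G$ has diameter at most one, then $H(\varepsilon,\mathcal G)\le\sum_{j\ge0:\,2^{-j}>\varepsilon}H_{\rm loc}(2^{-j},\mathcal G)$.*

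*(b) If $\mathcal G$ lies within $\eta/8$ of a union of at most $e^\phi$ affine spaces of dimension at most $\phi$, then $H_{\rm loc}(\eta,\mathcal G)\le C\phi$.*

*Proof.* For (a), start from one ball of radius one. Repeatedly cover each ball by balls of half its radius, centred on a maximal separated subset. For (b), move each point to the nearest affine space. Distances remain larger than $\eta/4$, and a comparison of volumes applies in each space. $\square$

**Lemma 7.2.** *Let $\mathcal K\ni0$ satisfy $H(\varepsilon,\mathcal K)\le L\varepsilon^{-p}$ for all $\varepsilon>0$, with $L>0$ and $0<p<2$. Let $W$ be sub-Gaussian on $\mathcal K$, with $W(0)=0$. Let $g$ be a finitely valued random element of $\mathcal K$, possibly dependent on $W$, with $\mathbb E\|g\|^2\le u^2$. Then*
$$\mathbb EW(g)\le C_p\sqrt L\,u^{1-p/2}.$$

*Proof.* Let $S_j$ be the maximum of $|W|$ over $0$ and the possible values of $g$ of norm at most $2^ju$. By (T2), $(\mathbb ES_j^2)^{1/2}\le C_p\sqrt L(2^ju)^{1-p/2}$. Moreover $P[\|g\|>2^{j-1}u]\le4^{1-j}$. The Cauchy–Schwarz inequality gives
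$$\mathbb EW(g)\le\sum_{j\ge0}2^{1-j}(\mathbb ES_j^2)^{1/2}\le C_p\sqrt L\,u^{1-p/2}\sum_{j\ge0}2^{-jp/2}.\qquad\square$$

### 7.2. Proof of Proposition 3.1

Put $U_i(f)=(\delta_i-f(Z_i))^2-(\delta_i-F(Z_i))^2$. Then $|U_i|\le1$, $\mathbb EU_i=\mathbb E(f-F)^2(Z_i)$ and $\mathbb EU_i^2\le4\mathbb EU_i$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{-U_i/8}\le e^{-\mathbb EU_i/16}$. Hence
$$\sum_\lambda\sum_{f\in\mathcal N_\lambda}\mathbb E\exp\Big\{\frac n8\Big(\frac12\|f-F\|_Q^2-\gamma_n(f)+\gamma_n(F)-\operatorname{pen}(\lambda)\Big)\Big\}\le1.$$
Keep only the selected pair $(\widehat\lambda,\widehat F)$ and apply Jensen's inequality. For every $\lambda$ and $f\in\mathcal N_\lambda$,
$$\tfrac12\mathbb E\|\widehat F-F\|_Q^2\le\mathbb E\big[\gamma_n(\widehat F)-\gamma_n(F)+\operatorname{pen}(\widehat\lambda)\big]\le\|f-F\|_Q^2+\operatorname{pen}(\lambda).\qquad\square$$

### 7.3. Proof of Theorem 4.1: convex classes

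In Sections 7.3 to 7.5, unlabelled norms are those of $L^2(\mu)$ or $L^2(\mu\otimes dt)$, and $m$ is a power of two. For $F\in\mathcal C$, put $F_m(x,t)=F(x,\lfloor mt\rfloor/m)$. By monotonicity,
$$0\le F-F_m\le1,\qquad \|F-F_m\|^2\le\|F-F_m\|_{L^1}\le1/m.\tag{5}$$

An increment of $F$ over a random time cell of length $1/m$ has mean at most $1/m$ at each point $x$, but its $L^2$-norm may be much larger. The next lemma shows that, in a convex class, its Gaussian complexity is essentially governed by the mean.

**Lemma 7.3.** *Let $\mathcal K\subset L^2(\mu)$ be convex and satisfy the assumptions of Lemma 7.2, and let $W$ be isonormal on $L^2(\mu)$. Let $g$ be a finitely valued random element of $\mathcal K$. Suppose that, for some $0<\alpha\le\eta$,*
$$\mathbb E|g(x)|\le\alpha\ \text{ for }\mu\text{-almost every }x,\qquad \mathbb E\|g\|^2\le\eta^2.$$
*Then*
$$\mathbb EW(g)\le C_p\sqrt{L\log(e\eta/\alpha)}\;\alpha^{1-p/2}.$$

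*Proof.* On the span of the values of $g$, write $W=\langle\zeta,\cdot\rangle$ with $\zeta$ standard Gaussian. Put
$$u(z)=\mathbb E[g\mid\zeta=z],\qquad \rho^2=1/\log(e\eta/\alpha),\qquad \widetilde g=T_\rho u(\zeta).$$
The function $\widetilde g$ is a convex combination of the values of $g$, so it belongs to $\mathcal K$.

The vector $\zeta_\rho=\rho\zeta+\sqrt{1-\rho^2}\,\zeta'$ is standard Gaussian, and $\mathbb E[\zeta\mid\zeta_\rho]=\rho\zeta_\rho$. Therefore
$$\mathbb E\langle\zeta,\widetilde g\rangle=\mathbb E\langle\zeta,u(\zeta_\rho)\rangle=\rho\,\mathbb E\langle\zeta,g\rangle.\tag{6}$$

Let $\tau=2\rho^2/(1+\rho^2)\le1$. For a fixed $x$, apply (T3), Jensen's inequality and interpolation between $L^1$ and $L^2$ of the probability space:
$$(\mathbb E\widetilde g(x)^2)^{1/2}\le\big(\mathbb E|g(x)|^{1+\rho^2}\big)^{1/(1+\rho^2)}\le\alpha^{1-\tau}(\mathbb Eg(x)^2)^{\tau/2}.$$
Square this inequality and integrate in $x$. By concavity of $y\mapsto y^\tau$,
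$$\mathbb E\|\widetilde g\|^2\le\alpha^2(\eta/\alpha)^{2\tau}\le e^4\alpha^2.$$
Since $\widetilde g$ ranges over a polytope in $\mathcal K$, it is a uniform limit of finitely valued elements of $\mathcal K$. Lemma 7.2 thus gives $\mathbb E\langle\zeta,\widetilde g\rangle\le C_p\sqrt L\,\alpha^{1-p/2}$, and (6) concludes. $\square$

We now prove (1) in case (i). Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in $L^2(\mu)$, and put $\mathcal K=\overline{\mathcal H}-\overline{\mathcal H}$. This set is convex and symmetric, with entropy at most $C_pL\varepsilon^{-p}$.

Fix $\eta\le1$ and $F^0\in\mathcal F(\mathcal H)$. Let $F^1,\dots,F^M\in\mathcal F(\mathcal H)$ lie within $\eta$ of $F^0$, with mutual distances larger than $\eta/2$. Let $m_1$ be the smallest power of two with $m_1\ge64/\eta^2$, and let $\Pi$ denote averaging over time cells of length $1/m_1$. By (5), $\|F^i-\Pi F^i\|\le\eta/8$. Hence the functions $\Pi F^i$ have mutual distances at least $\eta/4$.

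Let $W$ be isonormal on $L^2(\mu\otimes dt)$. Let $G$ be the difference $F^i-F^0$ which maximizes $W(\Pi G)$. Sudakov's inequality gives
$$\eta\sqrt{\log M}\le C\,\mathbb EW(\Pi G).\tag{7}$$

For a dyadic interval $I$, let $\psi_I$ equal $1$ on the right half of $I$, $-1$ on its left half, and $0$ elsewhere. The Haar expansion in time is
$$\Pi G=g_0+\sum_{m<m_1}\ \sum_{|I|=1/m}g_I\otimes\psi_I,$$
where $g_0=\int_0^1G(\cdot,t)\,dt$ and $g_I=m\int G(\cdot,t)\psi_I(t)\,dt$.

Time averages of $G$ belong to $\mathcal K$, and $g_I$ is half the difference of two such averages. Thus $g_0$ and all the $g_I$ belong to $\mathcal K$. For each $x$, the function $G(x,\cdot)$ has total variation at most two. Together with Bessel's inequality, this gives
$$\sum_{|I|=1/m}|g_I(x)|\le1,\qquad \frac1m\sum_{|I|=1/m}\|g_I\|^2\le\eta^2.$$

Each process $W_I(f)=\sqrt m\,W(f\otimes\psi_I)$ is isonormal on $L^2(\mu)$. Draw $\mathsf I$ uniformly among the $m$ intervals of length $1/m$, independently of $W$. Then $W_{\mathsf I}$ is isonormal, $\mathbb E|g_{\mathsf I}(x)|\le1/m$ and $\mathbb E\|g_{\mathsf I}\|^2\le\eta^2$. The contribution of level $m$ to $\mathbb EW(\Pi G)$ equals $\sqrt m\,\mathbb EW_{\mathsf I}(g_{\mathsf I})$.

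Apply Lemma 7.2 to $g_0$ and to the levels $m\le1/\eta$. Apply Lemma 7.3, with $\alpha=1/m$, to the other levels. We obtain
$$\mathbb EW(\Pi G)\le C_p\sqrt L\Big(\sum_{m\le1/\eta}\sqrt m\,\eta^{1-p/2}+\sum_{1/\eta<m<m_1}m^{(p-1)/2}\sqrt{\log(em\eta)}\Big).$$
The sums run over powers of two, so the bracket is at most a constant times
$$\begin{cases}\eta^{(1-p)/2}&\text{if }p<1,\\ \log^{3/2}(e/\eta)&\text{if }p=1,\\ \eta^{1-p}\log^{1/2}(e/\eta)&\text{if }1<p<2.\end{cases}$$
By (7), $H_{\rm loc}(\eta,\mathcal F(\mathcal H))\le CL\eta^{-q}\log^\kappa(e/\eta)$. Lemma 7.1(a) yields (1).

### 7.4. Proof of Theorem 4.1: general classes and the risk bound

Consider case (ii). Put $a=1-2/r$ and $\theta=a/(1+a)$, so that $\|f\|\le\|f\|_{L^1}^\theta\|f\|_{L^r}^{1-\theta}$.

The function $F_m$ is determined by $m$ elements of $\mathcal H$. Hence the classes $\{F_m\}$ and $\{F_{2m}-F_m\}$, for $F\in\mathcal F(\mathcal H)$, have $L^r$-entropy at most $CLm\,u^{-p}$ at radius $u$.

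By (5), two members of the second class differ by at most $2/m$ in $L^1$. A $u$-net in $L^r$ with centres in that class is therefore a net in $L^2$ of radius $(2/m)^\theta u^{1-\theta}$. Solving for $u$, we get, for every $\varepsilon_m>0$,
$$H\big(\varepsilon_m,\{F_{2m}-F_m\},L^2\big)\le CL\,m^{1-pa}\varepsilon_m^{-p(1+a)}.\tag{8}$$

Choose powers of two $m_0\le m_1$ with $m_0\asymp\varepsilon^{-1}$ and $m_1\asymp\varepsilon^{-2}$. Write
$$F=F_{m_0}+\sum_{m_0\le m<m_1}(F_{2m}-F_m)+(F-F_{m_1}).$$
The first term has entropy at most $CL\varepsilon^{-1-p}$ at radius $\varepsilon$. The last term has norm at most $C\varepsilon$. For the middle terms, put $s=|1-pa|/(2p(1+a))>0$.

- If $pa>1$, take $\varepsilon_m=\varepsilon(m_0/m)^s$. The bounds (8) decrease geometrically, and their sum is at most $CL\varepsilon^{-1-p}$.
- If $pa<1$, take $\varepsilon_m=\varepsilon(m/m_1)^s$. The bounds (8) increase geometrically, and their sum is at most $CL\varepsilon^{-2-p(1-a)}=CL\varepsilon^{-2-2p/r}$.

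In both cases $\sum_m\varepsilon_m\le C\varepsilon$, and (1) follows.

Finally, (A) gives $\|\cdot\|_Q^2\le h_1\|\cdot\|^2$. Apply Proposition 3.1 to the net of radius $2^{-j}\asymp(L\log^\kappa(en)/n)^{1/(2+q)}$. This proves (2) when the last quantity is at most one. Otherwise (2) is trivial. $\square$

### 7.5. Proof of Theorem 4.2

The following lemma will also serve for Theorem 4.3.

**Lemma 7.4.** *Let $\xi$ be a probability measure on $\mathcal X$, and let $\varphi_1,\dots,\varphi_D$ be orthonormal in $L^2(\xi)$. Put*
$$K(x,x')=\sum_j\varphi_j(x)\varphi_j(x'),\qquad PG(x',t)=\int K(x,x')G(x,t)\,\xi(dx).$$
*Let $R$ be a finite measure on $\mathcal X\times[0,1)$ with $\int K(x,x)\,R(dx,dt)<\infty$, and let $W$ be isonormal on $L^2(R)$. Define*
$$\nu_x(dt)=\int_{\mathcal X}K(x,x')^2\,R(dx',dt),$$
*with total mass $|\nu_x|$. Then every finitely valued random element $G$ of $\mathcal C-\mathcal C$ satisfies*
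$$\mathbb EW(PG)\le C\int\Big(|\nu_x|\ \mathbb E\int G(x,t)^2\nu_x(dt)\Big)^{1/4}\xi(dx).$$

*Proof.* For each $x$, the process $W_x(g)=W(K(x,\cdot)\otimes g)$ is isonormal on $L^2(\nu_x)$. For each possible value $G_i$ of $G$, the map $f\mapsto\mathbb E[W(f)\mathbf 1_{\{G=G_i\}}]$ is a bounded linear functional on $L^2(R)$. Fubini's theorem therefore gives
$$\mathbb EW(PG)=\int\mathbb EW_x(G(x,\cdot))\,\xi(dx).$$
By (T1), differences of monotone $[0,1]$-valued functions have entropy at most $C|\nu_x|^{1/2}/\varepsilon$ in $L^2(\nu_x)$. Apply Lemma 7.2 with $p=1$ to the integrand. $\square$

Fix $V\subset L^2(\mu)$ of dimension $D$, and put $\mathcal C_{V,\varepsilon}=\{F\in\mathcal C:\ b(F,V)\le\varepsilon\}$. We use Lemma 7.4 with $\xi=\mu$, an orthonormal basis of $V$, and $R=\mu\otimes dt$. Then
$$\nu_x=K(x,x)\,dt,\qquad \int K(x,x)\,\mu(dx)=D,\qquad b(F,V)=\|F-PF\|.$$
If $\|G\|\le\eta$, Hölder's inequality gives
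$$\mathbb EW(PG)\le C\int K(x,x)^{1/2}\Big(\mathbb E\int_0^1G(x,t)^2dt\Big)^{1/4}\mu(dx)\le C\sqrt{D\eta}.$$

For $\eta\ge8\varepsilon$, elements of $\mathcal C_{V,\varepsilon}$ at distance larger than $\eta/2$ have projections at distance larger than $\eta/4$. As in (7), Sudakov's inequality yields $H_{\rm loc}(\eta,\mathcal C_{V,\varepsilon})\le CD/\eta$. By Lemma 7.1(a),
$$H(8\varepsilon,\mathcal C_{V,\varepsilon})\le CD/\varepsilon.$$

Build $\widehat F$ on these nets, for all $V_\lambda$ and all $\varepsilon=2^{-j}$, $j\ge0$, with weights $w_\lambda+j+1$. If $D_\lambda\le n$, apply Proposition 3.1 with the smallest $2^{-j}$ which is at least $\max\{b(F,V_\lambda),(D_\lambda/n)^{1/3}\}$. This gives the term of index $\lambda$ in the oracle inequality. If $D_\lambda>n$, that term exceeds one and there is nothing to prove. $\square$

### 7.6. Proof of Theorem 4.3

*Entropy.* Replace $F$ by $(\ell^{-1}\circ F-\min J)/B$ and add the constants to $V$. This reduces (3) to the case where $\ell$ is the identity on $[0,1]$. We may also replace $V$ by the span of its $[0,1]$-valued elements, so that it consists of bounded functions.

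Take $\xi$ and $K$ from (T4). Then $PG=G$ everywhere, for every $G$ with sections in $V$.

Lemma 7.4 involves the values of $G$ on the support of $\xi$, which $\|G\|_Q$ does not control. We therefore enlarge $Q$. For a finite measure $S$ on $\mathcal X\times[0,1)$, define
$$(\mathsf AS)(dx,dt)=\frac{\xi(dx)}{2D}\int_{\mathcal X}K(x,x')^2\,S(dx',dt).$$
Since $\int K(x,x')^2\xi(dx)=K(x',x')\le2D$, the map $\mathsf A$ does not increase mass. Put
$$R=\sum_{k\ge0}2^{-k-1}\mathsf A^kQ.$$
Then $R$ has mass at most one, $Q\le2R$ and $\mathsf AR\le2R$. With the notation of Lemma 7.4,
$$\xi(dx)\,\nu_x(dt)=2D\,(\mathsf AR)(dx,dt)\le4D\,R(dx,dt).$$

Let $G$ be a finitely valued random difference of two elements of the model, with $\|G\|_{L^2(R)}\le\eta$. Lemma 7.4 and Hölder's inequality give
$$\mathbb EW(G)\le C\Big(\int|\nu_x|\,\xi(dx)\Big)^{1/4}\Big(\mathbb E\iint G^2\,d\nu_x\,d\xi\Big)^{1/4}\le C(4D)^{1/4}(4D\eta^2)^{1/4}.$$
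By Sudakov's inequality, $H_{\rm loc}(\eta)\le CD/\eta$ in $L^2(R)$. Lemma 7.1(a) and the inequality $Q\le2R$ prove (3).

*Least squares.* For a fixed design, the vectors $(F(Z_i))_{i\le n}$ of the model form a compact set, so $\widehat F^{\rm LS}$ exists. The process
$$W(G)=n^{-1/2}\sum_i(\delta_i-F(Z_i))G(Z_i)$$
is sub-Gaussian for $\|\cdot\|_n$ by Hoeffding's lemma. By definition of the estimator, $\|\widehat F^{\rm LS}-F\|_n^2\le2n^{-1/2}W(\widehat F^{\rm LS}-F)$.

Let $u^2$ be the risk. Lemma 7.2 and (3) give $u^2\le C(BDu/n)^{1/2}$, hence $u^2\le C(BD/n)^{2/3}$.

*Integrated risk.* Put $n'=\lfloor n/2\rfloor$, and let $Q'$ be the empirical measure of $Z_1,\dots,Z_{2n'}$. Choose a $2\varepsilon$-net $\mathcal N$ of the model in $L^2(Q')$, depending on $Q'$ only, whose size satisfies the entropy bound at radius $\varepsilon$. The choice can be made measurably among the step functions in time with rational knots and values in a countable dense subset of the class.

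Let $f$ minimize the least-squares contrast of the first $n'$ observations over $\mathcal N$. Condition on the unordered pairs $\{Z_i,Z_{n'+i}\}$, $i\le n'$. Then $\mathcal N$ is fixed, and $Z_1,\dots,Z_{n'}$ are independent with average law $Q'$. By Proposition 3.1,
$$\mathbb E\|f-F\|_{Q'}^2\le8\varepsilon^2+16\,\mathbb E\log|\mathcal N|/n'.$$

The construction is symmetric in $Z_{n'+1},\dots,Z_{2n'}$, so $\mathbb E(f-F)^2(Z_{2n'})\le2\,\mathbb E\|f-F\|_{Q'}^2$. Define $\widetilde F(z)$ by running the construction with $z$ in place of $Z_{2n'}$ and evaluating the result at $z$. Then
$$\mathbb E\|\widetilde F-F\|_Q^2\le16\varepsilon^2+32\,\mathbb E\log|\mathcal N|/n'.\tag{9}$$
It remains to use (3) with $\varepsilon=(BD/n)^{1/3}$. $\square$

### 7.7. Proof of Theorem 4.4

Constants now depend on $p$ and $L$. Put $\mathcal K=\mathcal H-\mathcal H$ and, for an integer $m\ge1$,
$$\mathcal G_m=\Big\{(g_1,\dots,g_m)\in\mathcal K^m:\ \sum_{k=1}^m|g_k(x)|\le1\text{ for all }x\Big\}.$$
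We regard $\mathcal G_m$ as a convex symmetric class of functions on $\mathcal X\times\{1,\dots,m\}$.

**Lemma 7.5.** *For $0<\varepsilon\le1$, we have $\operatorname{fat}(\varepsilon,\mathcal G_m)\le C(m+1/\varepsilon)^p/\varepsilon$.*

*Proof.* Suppose that the points $(x_i,k_i)$, $i\le N$, are $\varepsilon$-shattered. Taking half the difference of the functions associated with $\sigma$ and $-\sigma$, we may assume that the levels are zero.

By the separation theorem, a polytope which meets every set $\{y:\sigma_iy_i\ge\varepsilon\text{ for all }i\}$ contains $[-\varepsilon,\varepsilon]^N$. Thus, for each $\sigma\in\{-1,1\}^N$, there is $g^\sigma\in\mathcal G_m$ such that $g^\sigma_{k_i}(x_i)=\varepsilon\sigma_i$ for all $i$.

Put $s=\lceil32/\varepsilon\rceil$ and $a=\lceil m/s\rceil$. Add zero components so that there are $sa$ indices. Split the indices uniformly at random into $s$ groups of size $a$. Two given indices fall in the same group with probability at most $1/s$. For a group $\Gamma$, put
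$$h_\Gamma^\sigma=\sum_{k\in\Gamma}g_k^\sigma\in a\mathcal K,$$
and, for each $i$ with $k_i\in\Gamma$, put $e_i=|h_\Gamma^\sigma(x_i)-\varepsilon\sigma_i|$. Since $\sum_k|g_k^\sigma(x_i)|\le1$, the mean of $e_i$ over partitions is at most $1/s$.

Let $\sigma$ be uniform, and fix a partition such that $\sum_i\mathbb E_\sigma e_i\le N/s$. The groups in which the average of $\mathbb E_\sigma e_i$ exceeds $2/s$ carry at most $N/2$ of the points. Hence some group $\Gamma$ carries $N'\ge N/(2s)$ points and has average at most $2/s$.

Equip $\mathbb R^{N'}$, indexed by these points, with the normalized $\ell^1$-norm. By Markov's inequality, at least half of the vertices of $\{-\varepsilon,\varepsilon\}^{N'}$ lie within $4/s\le\varepsilon/8$ of the restriction of $a\mathcal K$.

By (U), this restriction is covered by $\exp\{C(a/\varepsilon)^p\}$ balls of radius $\varepsilon/8$. Two vertices within $\varepsilon/4$ of the same centre differ in at most $N'/4$ coordinates. By Hoeffding's inequality, each centre thus accounts for a fraction at most $e^{-N'/8}$ of the vertices. Therefore
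$$N'/8\le\log2+C(a/\varepsilon)^p.$$
Since $a/\varepsilon\le m+1/\varepsilon$ and $N\le2sN'$, the lemma follows. $\square$

We now prove (4). Let $F\in\mathcal F(\mathcal H)$, and let $\tau_0$ be the smallest design time. As long as it exists, let $\tau_k$ be the first design time $t$ such that
$$\sup_x\,[F(x,t)-F(x,\tau_{k-1})]>\varepsilon.$$
Suppose that this defines $\tau_0,\dots,\tau_S$.

The increments $g_k=F(\cdot,\tau_k)-F(\cdot,\tau_{k-1})$ are nonnegative, and their sum is at most one. Hence $(\pm g_1,\dots,\pm g_S)\in\mathcal G_S$ for every choice of signs. Choosing $x_k$ with $g_k(x_k)>\varepsilon$, we see that the points $(x_k,k)$ are $\varepsilon$-shattered. Lemma 7.5 gives $S\le C(S+1/\varepsilon)^p/\varepsilon$. As $p<1$, it follows that $S<M$, where $M$ is a power of two which does not depend on $F$ and satisfies
$$M\asymp\varepsilon^{-1/(1-p)}.$$

There are at most $(n+1)^M$ possible sequences $(\tau_k)$. Fix one of them, and put
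$$f(x,k)=F(x,\tau_{\min(k,S)}),\qquad 0\le k<M.$$
Let $k(t)$ be the last index with $\tau_k\le t$. Then $|F(Z_i)-f(X_i,k(T_i))|\le\varepsilon$ for every $i$. It suffices to cover the functions $f$ in the empirical norm of the points $(X_i,k(T_i))$.

For a power of two $m\le M$, cut $\{0,\dots,M-1\}$ into $m$ equal blocks. Let $f_m$ be equal, on each block, to the value of $f$ at the first index of the block. Then
$$f=f_1+\sum_{m<M}(f_{2m}-f_m).$$
The term $f_1$ is a single element of $\mathcal H$, with entropy at most $L\varepsilon^{-p}$. The function $f_{2m}-f_m$ vanishes on the first half of each block, and its values on the second halves form an element of $\mathcal G_m$.

Put $\varepsilon_m=\varepsilon(m/M)^{p^2/2}$, so that $\sum_m\varepsilon_m\le C\varepsilon$. By (T5) and Lemma 7.5, the sum of the entropies of these terms, at radii $\varepsilon_m$, is at most
$$C\log(e/\varepsilon)\sum_{m<M}\big(m^p\varepsilon_m^{-1}+\varepsilon_m^{-1-p}\big)\le C\log(e/\varepsilon)\big(M^p\varepsilon^{-1}+\varepsilon^{-1-p}M^{p^2}\big).$$
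Since $\varepsilon^{-1}\asymp M^{1-p}$, this is at most $CM\log(e/\varepsilon)$. Adding $M\log(n+1)$ for the choice of $(\tau_k)$ and rescaling $\varepsilon$ proves (4).

Finally, take $\varepsilon=(\log n/n)^{(1-p)/(3-2p)}$. The empirical risk bound follows from Proposition 3.1, and the integrated risk bound from the construction leading to (9). $\square$

### 7.8. Proofs of the lower bounds

Suppose that $F^1,\dots,F^M\in\mathcal F(\mathcal H)$ take their values in $[1/4,3/4]$, and have mutual $\|\cdot\|_Q$-distances between $a$ and $A$. The Kullback divergences between the corresponding laws of the sample are at most $16nA^2/3$. By Fano's inequality (Tsybakov, 2009, Chapter 2),
$$\log M\ge11(1+nA^2)\quad\Longrightarrow\quad\mathcal R_n(\mathcal H,Q)\ge a^2/8.\tag{10}$$

Suppose now that such families exist along a geometric sequence $\varepsilon\to0$, with $a\asymp A\asymp\varepsilon$ and $\log M\ge c\varepsilon^{-q}$. Taking $\varepsilon$ to be a small multiple of $n^{-1/(2+q)}$ in (10) gives the lower bound $cn^{-2/(2+q)}$.

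We also use the Varshamov–Gilbert lemma: for $N\ge8$, the cube $\{0,1\}^N$ contains at least $2^{N/8}$ points at mutual Hamming distances at least $N/8$.

#### 7.8.1. Proof of Theorem 5.3

Let $\varepsilon=1/m$ with $m$ large. For $h_0,\dots,h_{m-1}\in\mathcal P_\varepsilon$, put
$$F(x,t)=\frac14+\frac14\Big(\frac km+h_k(x)\Big),\qquad \frac km\le t<\frac{k+1}m.$$
Each section is a convex combination of $h_k$, $0$ and $1$, with values in $[1/4,3/4]$. Since $|h_{k+1}-h_k|\le1/m$ everywhere, $F$ is nondecreasing in $t$.

Write $\mathsf P=|\mathcal P_\varepsilon|\ge16$. A Hamming ball of radius $m/2$ in $\mathcal P_\varepsilon^m$ contains at most $2^m\mathsf P^{m/2}\le\mathsf P^{3m/4}$ words. Hence there are at least $\mathsf P^{m/4}$ words which pairwise differ in more than $m/2$ positions. The corresponding functions have mutual distances of order $\varepsilon$, and $\log M\ge c\varepsilon^{-1-p}$. We conclude by (10). The last assertion follows from Theorem 4.1(i). $\square$

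#### 7.8.2. Proof of Theorem 5.1

For $p\le1$, part (ii) follows from Theorem 5.3, applied to a Hölder ball of regularity $1/p$ in the first coordinate. The other cases use a common construction.

Write $x=(u,v)$ and fix $s>0$. For a power of two $N$, cut the $v$-axis into $b_N=\lceil N^s\rceil$ equal intervals. For $0\le k<N$ and a union $S$ of these intervals, possibly empty, put
$$a_{N,k,S}=\mathbf 1_{[k/N,(k+1)/N)\times S},\qquad h_{N,k,S}=\mathbf 1_{\{u<k/N\}}+a_{N,k,S}.$$
Let $\mathcal A_N$ be the set of the $a_{N,k,S}$ for a given $N$, and let $\mathcal B_s$ be the set of all the $h_{N,k,S}$. We take
$$\mathcal H=\tfrac14+\tfrac12\mathcal B_s\quad\text{in (i)},\qquad \mathcal H=\tfrac14+\tfrac12\operatorname{conv}\mathcal B_s\quad\text{in (ii)}.$$

For any sets $S_0,\dots,S_{N-1}$, the function equal to $\frac14+\frac12h_{N,k,S_k}$ for $t\in[k/N,(k+1)/N)$ belongs to $\mathcal F(\mathcal H)$. These functions form a cube with $Nb_N$ coordinates, each of which contributes $1/(4N^2b_N)$ to the squared distance. The Varshamov–Gilbert lemma gives a family with distances of order $\varepsilon=N^{-1/2}$ and $\log M\ge c\varepsilon^{-2-2s}$. The lower bound therefore holds with $q=2+2s$.

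It remains to check (E$_2$) for the appropriate values of $s$. Note that $\log|\mathcal A_N|\le CN^s$, and that the elements of $\mathcal A_N$ have norm at most $N^{-1/2}$.

*Part (i), with $s=p/2$.* Let $N_0\asymp\varepsilon^{-2}$ be a power of two. Every element of $\mathcal B_s$ with $N>N_0$ lies within $N_0^{-1/2}$ of some $h_{N_0,k,\emptyset}$. The number of elements with $N\le N_0$ is at most $\exp(CN_0^s)\le\exp(C\varepsilon^{-p})$. Thus (E$_2$) holds, and $q=p+2$.

For the convex hull, observe that
$$\operatorname{conv}\mathcal B_s\subset\mathcal M+\operatorname{conv}\bigcup_N\mathcal A_N,$$
where $\mathcal M$ is the class of nonincreasing $[0,1]$-valued functions of $u$. By (T1), $\mathcal M$ has entropy at most $C/\varepsilon$. For $W$ isonormal, put $\omega_N=\max_{\mathcal A_N}W\ge0$. The Gaussian maximal and Poincaré inequalities give
$$\mathbb E\omega_N\le CN^{(s-1)/2},\qquad \operatorname{Var}\omega_N\le1/N.$$

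*Part (ii) for $p\ge2$, with $s=p/2$.* The sets $\mathcal A_N$ with $N>\varepsilon^{-2}$ lie in the ball of radius $\varepsilon$. For the others,
$$\mathbb E\max_{N\le\varepsilon^{-2}}\omega_N\le\max_{N\le\varepsilon^{-2}}\mathbb E\omega_N+\sum_NN^{-1/2}\le C\varepsilon^{1-s}.$$
By Sudakov's inequality, their convex hull has entropy at most $C\varepsilon^{-2s}=C\varepsilon^{-p}$. Thus (E$_2$) holds, and $q=p+2$.

*Part (ii) for $1<p<2$, with $s=p-1$.* Fix $\eta\le1$. The sets $\mathcal A_N$ with $N\le1/\eta$ span a space of dimension at most $\sum_{N\le1/\eta}Nb_N\le C\eta^{-p}$. For the others,
$$\sum_{N>1/\eta}\mathbb E\omega_N\le C\eta^{1-p/2}.$$
By Sudakov's inequality, their convex hull has entropy at most $C\eta^{-p}$ at radius $\eta/16$. The same bound holds for $\mathcal M$. Lemma 7.1(b) gives $H_{\rm loc}(\eta)\le C\eta^{-p}$, and Lemma 7.1(a) gives (E$_2$). Here $q=2p$. $\square$

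#### 7.8.3. Proof of Theorem 5.2

*(i)* For a power of two $N$, put $a_N=N^{1-1/p}$. Let $\mathcal H$ be the convex class of functions from $[0,1)$ to $[0,1]$ of the form
$$h=y+\sum_Na_Nf_N,$$
where $y\in\mathbb R$, and each $f_N$ is nonincreasing, $[0,1]$-valued and constant on the intervals $[k/N,(k+1)/N)$.

We first check (U). Given $\eta\le1$, choose a power of two $N_0\asymp\eta^{-p}$. The constant and the terms with $N\le N_0$ lie in a space of dimension $N_0$. The remaining sum is monotone, with values in $[0,C\eta^{1-p}]$. By (T1), it has entropy at most $C\eta^{-p}$ at radius $\eta/8$, for every probability measure. Lemma 7.1 yields (U).

Now fix a large $N$, and put $S=N\lfloor1/(2a_N)\rfloor$. For $j=lN+k\le S$ with $0\le k<N$, define
$$e_j(x)=\tfrac14+a_N\big(l+\mathbf 1_{\{x<k/N\}}\big).$$
These functions belong to $\mathcal H$ and take their values in $[1/4,3/4]$. Moreover
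$$e_{j+1}-e_j=a_N\mathbf 1_{[k/N,(k+1)/N)}.$$
The sequence $(e_j)$ thus sweeps repeatedly through the $N$ cells, raising one cell at a time.

For $\sigma\in\{0,1\}^S$, put $F^\sigma(\cdot,t)=e_{j+\sigma_j}$ on $[j/S,(j+1)/S)$, for $0\le j<S$. Then $F^\sigma\in\mathcal F(\mathcal H)$. Let $Q$ be uniform on the $S$ points $z_j=(k/N,\,j/S)$. We have
$$F^\sigma(z_j)=e_j(k/N)+a_N\sigma_j.$$
The Varshamov–Gilbert lemma gives a family with distances of order $a_N$ and
$$\log M\ge S/12\ge c\,a_N^{-1/(1-p)}.$$
We conclude by (10), with $q=1/(1-p)$.

*(ii)* Condition (U) follows from (T1). Use the same construction with $a_N$ replaced by $1/2$, so that $S=N$. The distances are bounded away from zero, and $\log M\ge N/12$. Take $N\ge Cn$ in (10).

*(iii)* For $\sigma\in\{0,1\}^{mD}$, put
$$F^\sigma(x,t)=\frac14+\frac{k+\sigma_{k,x}}{2m},\qquad \frac km\le t<\frac{k+1}m.$$
These functions belong to $\mathcal F(\mathcal H)$. They contain a family with distances of order $1/m$ and $\log M\ge mD/12$. Apply (10) with $m=\lceil C(n/D)^{1/3}\rceil$ and $C$ large. $\square$

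### 7.9. Proof of Corollary 5.4

In cases (a) and (b), and in case (c) with $\pi\ge2$, suitable piecewise polynomial spaces of dimension of order $D$ approximate $\mathcal H$ within $CD^{-1/p}$ in $L^2$. Theorem 4.2 with $D\asymp n^{p/(3+p)}$ gives the upper bound.

In the remaining cases, $p\ne1$ and (E$_r$) holds for every finite $r$. See Edmunds and Triebel (1996) for Besov balls, and Guntuboyina and Sen (2013) for bounded convex functions. Apply Theorem 4.1(i) if $p<1$, and Theorem 4.1(ii) with $r>2p/(p-1)$ if $p>1$.

Each class is convex and contains $0$ and $1$. It also contains a translate of a small Hölder ball whose $L^2$ and uniform entropies are both of order $\varepsilon^{-p}$. In cases (a) to (c), this ball is centred at the constant $1/2$. In case (d), it is a $C^2$ ball centred at $\frac14+|x|^2/(2d)$. Hence (P) holds, and Theorem 5.3 gives the lower bound. $\square$

## References

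Aalen, O. O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* 2. Springer.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.

Birman, M. S., Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* 2.

Boruvka, A., Cook, R. J. (2015). A Cox–Aalen model for interval-censored data. *Scand. J. Statist.* 42.

Bourgain, J., Lindenstrauss, J., Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* 162.

Brunel, E., Comte, F. (2009). Cumulative distribution function estimation under interval censoring case 1. *Electron. J. Stat.* 3.

Capuani, R., Dutta, P., Nguyen, K. T. (2021). Metric entropy for functions of bounded total generalized variation. *SIAM J. Math. Anal.* 53.

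Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Edmunds, D. E., Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. *Ann. Statist.* 49.

Gao, F., Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* 98.

Groeneboom, P., Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Guntuboyina, A., Sen, B. (2013). Covering numbers for convex functions. *IEEE Trans. Inform. Theory* 59.

Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Mendelson, S., Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152.

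Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Plancade, S. (2013). Adaptive estimation of the conditional cumulative distribution function from current status data. *J. Statist. Plann. Inference* 143. arXiv:1110.5927.

Rosenthal, H. P. (1970). On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Math.* 37.

Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. *Amer. J. Math.* 106.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21.

van der Vaart, A., van der Laan, M. J. (2006). Estimating a survival distribution with current status data and high-dimensional covariates. *Int. J. Biostat.* 2.

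van der Vaart, A., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, Y., Zhou, T. (2026). Convergence rates for neural-network estimation with current-status data. arXiv:2606.10119.

Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
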